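# A Short Proof for the Conditional Independence Test in the Presence of Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence (CI) among Gaussian variables often has to be tested from data in which some variables are recorded only as ordered categories. The test DCT of Sun et al. (2025a) addresses this problem, and its main theorem states that the test statistic is asymptotically normal with a specified variance estimate. We give a short proof for the same statistic and variance estimate, covering every mixture of continuous and discretized variables. Two exact identities write the estimation error as a combination of sample means, and one scalar central limit theorem gives the limit. We also prove that the variance estimate converges to a positive number. The original proof tacitly requires that no discretized variable have its mean exactly at one of its categories. We show that the theorem is false without this condition, and we determine the limit when it fails.

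## 1 Introduction

CI tests are the basic step of constraint-based causal discovery. In surveys and rating data, the variables whose relations matter are continuous, but only their categories are recorded. Conditioning on a category leaves part of the underlying variable uncontrolled, so a test applied directly to such records can report a dependence that the underlying variables do not have.

Formally, let $X=(X_1,\dots,X_p)$ be Gaussian with covariance $\Sigma$. We wish to test

$$H_0:\ X_j\perp\!\!\!\perp X_k\mid X_{-\{j,k\}}$$

when some coordinates are discretized. Estimating a latent correlation from a $2\times2$ table goes back to Pearson (1900), and the large-sample theory was developed in psychometrics (Muthén, 1978; Jöreskog, 1994). (*App. B discusses earlier work and the origin of the ideas used here.*)

DCT estimates each entry of $\Sigma$ from a *bridge equation*. From the estimated matrix it computes the coefficient $\hat\beta_{j,k}$ of $X_k$ in the regression of $X_j$ on the other variables, together with a variance estimate $\hat V$. The main result of Sun et al. (2025a, Thm. 3.8) is written as $\sqrt n\,\hat\beta_{j,k}\to N(0,\hat V)$ under $H_0$. Its proof expands a vector Z-estimator to second order, specializes the expansion to three types of pairs, and combines the results entry by entry.

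In this paper, we put all three types of pairs into one scalar equation. Subtracting its population version from its sample version gives the covariance error exactly, with no Taylor remainder. A second identity transfers that error to $\hat\beta_{j,k}$. The contributions are:

- We prove the main theorem from one lemma (App. A.1–A.2), using calculus, the law of large numbers, Slutsky's lemma and the scalar central limit theorem. The unconditional test is the case $p=2$.
- We prove that $\hat V$ converges to a constant $V>0$. This gives the printed statement a precise meaning and justifies its p-values.
- We identify the cases that the original proof tacitly excludes, find the limit in those cases, and give a counterexample to normality. The proof of the main theorem does not depend on this part.

## 2 Problem Setting and Need for a Condition on Ties

**Problem Setting** Let $X\sim N(0,\Sigma)$, where $p\ge2$ is fixed and $\Sigma=(\sigma_{a,b})$ is positive definite with unit diagonal. A *continuous* variable $X_a$ is observed directly. For a *discretized* variable we observe $\tilde X_a$, an unknown nondecreasing function of $X_a$ that takes finitely many values and is not almost surely constant. A nonincreasing function is covered by replacing $X_a$ with $-X_a$, which preserves $H_0$. The data are $n$ i.i.d. copies of the observed vector.

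**Why is a condition needed?** DCT splits each $\tilde X_a$ at its sample mean. We call the variable *tied* if

$$\mathbb P\big(\tilde X_a=\mathbb E[\tilde X_a]\big)>0.$$

A binary variable is never tied. For a tied variable, an entire category falls on either side of the split with probability tending to $1/2$. The consistency lemma of Sun et al. (2025a, App. B.2) asserts that the estimated boundary converges to a constant, so it holds only for untied variables. Their proof therefore already assumes that there are no ties. The following result, proved in App. A.5, shows that no proof can drop this assumption.

**Theorem 2.1.** *Let $p=3$, $\sigma_{1,3}=\sigma_{2,3}=\rho\in(0,1)$ and $\sigma_{1,2}=\rho^2$, so that $X_1\perp\!\!\!\perp X_2\mid X_3$. Suppose we observe $X_1$, $X_2$ and $\tilde X_3=1+\mathbb 1\{X_3>-1\}+\mathbb 1\{X_3>1\}$. Then $\sqrt n\,\hat\beta_{1,2}$ converges in distribution to a law with positive mean. For all small enough $\rho$, so does the studentized DCT statistic $\sqrt n\,\hat\beta_{1,2}/\hat V^{1/2}$.*

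## 3 The Distribution of DCT from Two Identities

**Notation** We write $\mathbb E_n$ for the sample mean, and a superscript $l$ for the value at the $l$-th observation. The subscript $-j$ removes index $j$, and the other indices keep their names. "W.h.p." means with probability tending to one. Estimators may be defined arbitrarily on events whose probability tends to zero. Let $\bar\Phi=1-\Phi$ be the standard normal tail function, let $\phi(x,y;\rho)$ be the standard bivariate normal density with correlation $\rho$, and put

$$T(\rho;x,y)=\int_x^\infty\!\!\int_y^\infty\phi(z_1,z_2;\rho)\,dz_2\,dz_1 .$$

### 3.1 Covariance Errors as Sample Means

We first recall the two constructions of Sun et al. (2025a). For a discretized variable, put

$$\hat I_a=\mathbb 1\{\tilde X_a>\mathbb E_n[\tilde X_a]\},\qquad \hat h_a=\bar\Phi^{-1}(\mathbb E_n[\hat I_a]).$$

For a continuous variable, put $\hat I_a=\mathbb 1\{X_a>0\}$ and $\hat h_a=0$. Replacing $\mathbb E_n$ by $\mathbb E$ defines $I_a$ and $h_a$. Thus $h_a$ is finite and $I_a=\mathbb 1\{X_a>h_a\}$ almost surely.

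**Definition 3.1 (Estimated Covariance).** The matrix $\hat\Sigma$ has unit diagonal. For two continuous variables, $\hat\sigma_{a,b}=\mathbb E_n[X_aX_b]-\mathbb E_n[X_a]\mathbb E_n[X_b]$. For any other pair, $\hat\sigma_{a,b}\in(-1,1)$ solves the bridge equation

$$\mathbb E_n[\hat I_a\hat I_b]=T(\hat\sigma_{a,b};\hat h_a,\hat h_b).$$

DCT minimizes the squared difference of the two sides, which is equivalent whenever a solution exists.

**Definition 3.2 (Influence Values).** For a discretized pair, let $\theta=(\rho,x,y)$ and

$$\psi_\theta=\big(\hat I_a\hat I_b-T(\rho;x,y),\ \ \hat I_a-\bar\Phi(x),\ \ \hat I_b-\bar\Phi(y)\big)^T.$$

For a mixed pair with $X_a$ continuous, fix $x=0$ and delete the second component. For a continuous pair, let $\theta=\rho$ and $\psi_\theta=X_aX_b-\mathbb E_n[X_a]\mathbb E_n[X_b]-\rho$. With $\psi'_\theta$ the Jacobian in $\theta$, put

$$\hat\xi^l_{a,b}=-\big((\psi_\theta')^{-1}\psi^l_\theta\big)_1 .$$

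These values form a symmetric matrix $\hat\Xi^l$ with zero diagonal.

The printed CI theorem evaluates $\theta$ at the true parameters $(\sigma_{a,b},h_a,h_b)$, while the test itself uses their estimates $\hat\theta$. Our proof covers both choices.

We now treat all pairs together. For each pair $\{a,b\}$, define $Y$, $Z$ and $C$ as follows.

| Pair | $(Y,Z)$ | $C(\rho,s,t)$ |
|---|---|---|
| continuous | $(X_a,X_b)$ | $\rho+st$ |
| mixed, $X_a$ continuous | $(I_a,I_b)$ | $T(\rho;0,\bar\Phi^{-1}(t))$ |
| discretized | $(I_a,I_b)$ | $T(\rho;\bar\Phi^{-1}(s),\bar\Phi^{-1}(t))$ |

Whenever $\hat I=I$ throughout the sample, the true and estimated covariances solve the same equation:

$$\mathbb E[YZ]=C(\sigma_{a,b},\mathbb EY,\mathbb EZ),\qquad \mathbb E_n[YZ]=C(\hat\sigma_{a,b},\mathbb E_nY,\mathbb E_nZ).\tag{1}$$

With the partial derivatives of $C$ taken at $(\sigma_{a,b},\mathbb EY,\mathbb EZ)$, put

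$$W_{a,b}=\begin{pmatrix}YZ-\mathbb E[YZ]\\ Y-\mathbb EY\\ Z-\mathbb EZ\end{pmatrix},\qquad g_{a,b}=\frac1{C_\rho}\begin{pmatrix}1\\-C_s\\-C_t\end{pmatrix},\qquad \xi_{a,b}=g_{a,b}^TW_{a,b}.$$

Subtracting the two equations in (1) gives the first identity. The proof is in App. A.1.

**Lemma 3.3 (Exact Representation).** *Suppose no variable is tied. Then w.h.p. $\hat\sigma_{a,b}$ exists, is unique, and*

$$\hat\sigma_{a,b}-\sigma_{a,b}=\bar g_{a,b}^T\,\mathbb E_n[W_{a,b}],\qquad \hat\xi^l_{a,b}=\hat g_{a,b}^TW^l_{a,b}+\hat e_{a,b}\quad(l=1,\dots,n),\tag{2}$$

*where $\bar g_{a,b}\overset p\to g_{a,b}$, $\hat g_{a,b}\overset p\to g_{a,b}$ and $\hat e_{a,b}\overset p\to0$. In particular, $\hat\Sigma\overset p\to\Sigma$.*

### 3.2 Unconditional Independence Test

The unconditional test studentizes $\hat\sigma_{a,b}$ by

$$\hat V_{a,b}=\Big((\mathbb E_n[\psi'_{\hat\theta}])^{-1}\,\mathbb E_n[\psi_{\hat\theta}\psi_{\hat\theta}^T]\,(\mathbb E_n[\psi_{\hat\theta}'^{\,T}])^{-1}\Big)_{1,1}.$$

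**Theorem 3.4 (Independence Test; Sun et al., 2025a, Thm. 3.3).** *If $\sigma_{a,b}=0$, then $\sqrt n\,\hat\sigma_{a,b}/\hat V_{a,b}^{1/2}\overset d\to N(0,1)$. If in addition neither variable is tied, $\hat V_{a,b}$ converges in probability to a positive constant.*

App. A.4 deduces this from the results below by taking $p=2$.

### 3.3 Conditional Independence Test

Fix $j\ne k$, and let

$$\beta_j=\Sigma_{-j,-j}^{-1}\Sigma_{-j,j},\qquad \hat\beta_j=\hat\Sigma_{-j,-j}^{-1}\hat\Sigma_{-j,j}.$$

Let $e_k$ be the coordinate vector belonging to $X_k$. Define $u,\hat u,v\in\mathbb R^p$ by

$$u_j=\hat u_j=0,\quad u_{-j}=\Sigma_{-j,-j}^{-1}e_k,\quad \hat u_{-j}=\hat\Sigma_{-j,-j}^{-1}e_k,\qquad v_j=1,\quad v_{-j}=-\beta_j .$$

With vec denoting row-wise vectorization, the variance estimate of DCT is

$$\hat V=\mathbf a^T\Big(\frac1n\sum_{l=1}^n\operatorname{vec}(B^l)\operatorname{vec}(B^l)^T\Big)\mathbf a,\qquad B^l=\begin{bmatrix}(\hat\Xi^l_{-j,j})^T\\ \hat\Xi^l_{-j,-j}\end{bmatrix},\qquad \mathbf a=\begin{bmatrix}-\hat u_{-j}\\ \operatorname{vec}(\hat u_{-j}\tilde\beta_j^T)\end{bmatrix}.$$

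We allow any $\tilde\beta_j$ with $\tilde\beta_j\overset p\to\beta_j$. Under $H_0$, this includes both choices of Sun et al., namely $\beta_j$ or $\hat\beta_j$ with entry $k$ set to zero.

**Theorem 3.5 (Conditional Independence Test; Sun et al., 2025a, Thm. 3.8).** *Suppose no variable is tied. Let $L=\sum_{a\ne b}u_av_b\,\xi_{a,b}$ and $V=\mathbb E[L^2]$. Then*

$$\sqrt n(\hat\beta_{j,k}-\beta_{j,k})\overset d\to N(0,V),\qquad \hat V\overset p\to V,\qquad V>0 .$$

*The hypothesis $H_0$ is equivalent to $\beta_{j,k}=0$, and under it $\sqrt n\,\hat\beta_{j,k}/\hat V^{1/2}\overset d\to N(0,1)$.*

The proof, in App. A.2, inserts (2) into the second identity,

$$\hat\beta_{j,k}-\beta_{j,k}=\hat u^T(\hat\Sigma-\Sigma)\,v.\tag{3}$$

The first part of the theorem does not assume $H_0$, so the choice $\tilde\beta_j=\hat\beta_j$ also gives confidence intervals.

**Inference with tied variables** Let $D$ be the vector of the differences $D_a=\tilde X_a-\mathbb E[\tilde X_a]$ over all tied variables. For each pattern $\eta$ of signs on these variables, take

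$$I_a=\mathbb 1\{D_a>0\}\ \text{ if }\eta_a=+,\qquad I_a=\mathbb 1\{D_a\ge0\}\ \text{ if }\eta_a=-,$$

and let $L_\eta$ and $V_\eta$ be the resulting $L$ and $V$. Let $(G,(N_\eta)_\eta)$ be a centered Gaussian vector with the covariance of $(D,(L_\eta)_\eta)$, and let $S$ be the sign pattern of $G$.

**Theorem 3.6 (Tied Variables).** *Under $H_0$, with $\hat V$ computed from the estimated parameters,*

$$(\sqrt n\,\hat\beta_{j,k},\ \hat V)\overset d\to(N_S,\ V_S).$$

*If only one variable is tied, the two-sided test still has its nominal asymptotic level. If the splits are moved to $\mathbb E_n[\tilde X_a]+n^{-1/4}$, Theorem 3.5 holds with any number of ties.*

The proof is in App. A.3.

## 4 Comparison with Existing Proofs

| Task | Sun et al. (2025a) | This paper |
|---|---|---|
| Uniqueness and consistency | Two lemmas (B.2, B.3) | A sign change of one increasing function |
| Covariance error | Second-order expansion of a vector Z-estimator (B.4) | Subtraction of the two equations (1) |
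| Types of pairs | Three derivations with explicit Jacobians (B.5–B.7) | One function $C$ |
| Regression coefficient | Block inversion and an entrywise expansion (B.8) | Identity (3) |
| Normal limit | Pairwise limits, then combined | One scalar central limit theorem |
| Positivity of $V$ | Not addressed | One paragraph |

The later test of Sun et al. (2025b) replaces the Z-estimator by the generalized method of moments and reuses the same regression derivation.

One could also assemble a proof from textbook results on moment estimators (van der Vaart, 1998, Chs. 3–4). That route uses the multivariate inverse function theorem, a joint normal limit for $\hat\Sigma$, and the delta method through a matrix inverse. The resulting derivative must then be matched with $\hat V$. Our proof of Theorem 3.5 uses none of these three tools. Its only analytic input is that $C$ is continuously differentiable with $C_\rho>0$, and it never computes $C_s$ or $C_t$ for a bridge equation.

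## 5 Conclusion

The limit theorem for DCT follows from two exact identities and a scalar central limit theorem. The same representation shows that the variance estimate is consistent, that its limit is positive, and how the statistic behaves when a category coincides with the mean.

## Appendix A Proofs and Derivations

### A.1 Proof of Lemma 3.3

**The split is eventually fixed.** An untied $\tilde X_a$ has finitely many values of positive probability, none equal to its mean. By the law of large numbers, w.h.p. each of them lies on the same side of $\mathbb E_n[\tilde X_a]$ as of $\mathbb E[\tilde X_a]$. Hence w.h.p. $\hat I_a^l=I_a^l$ for all $a$ and $l$. We work on this event, where the second equation in (1) defines $\hat\sigma_{a,b}$. Fix a pair and drop its subscripts.

**$C$ is smooth and increasing in $\rho$.** Direct differentiation of $\phi=\phi(x,y;r)$ gives

$$\partial_r\phi=\Big(\frac r{1-r^2}+\frac{(x-ry)(y-rx)}{(1-r^2)^2}\Big)\phi=\partial_x\partial_y\phi .$$

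Integrate over an upper quadrant and over $r$ from $0$ to $\rho$. The Gaussian tails justify Fubini's theorem, and we obtain

$$T(\rho;x,y)=\bar\Phi(x)\bar\Phi(y)+\int_0^\rho\phi(x,y;r)\,dr.\tag{4}$$

Thus $C$ is continuously differentiable with $C_\rho>0$ on its convex domain, which is $\mathbb R^3$ for a continuous pair and $(-1,1)\times(0,1)^2$ otherwise.

**The estimator.** For every small $\delta>0$,

$$C(\sigma-\delta,\mathbb EY,\mathbb EZ)<\mathbb E[YZ]<C(\sigma+\delta,\mathbb EY,\mathbb EZ).$$

By the law of large numbers, these inequalities hold w.h.p. with $\mathbb E_n$ in place of $\mathbb E$. Then $\hat\sigma$ exists, is unique, and lies within $\delta$ of $\sigma$. Hence $\hat\sigma\overset p\to\sigma$.

Subtract the two equations in (1). By the fundamental theorem of calculus,

$$(\mathbb E_n-\mathbb E)[YZ]=\bar C_\rho\,(\hat\sigma-\sigma)+\bar C_s\,(\mathbb E_n-\mathbb E)Y+\bar C_t\,(\mathbb E_n-\mathbb E)Z,$$

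where a bar denotes the average over the segment from $(\sigma,\mathbb EY,\mathbb EZ)$ to $(\hat\sigma,\mathbb E_nY,\mathbb E_nZ)$. This is the first formula in (2), with $\bar g=(1,-\bar C_s,-\bar C_t)^T/\bar C_\rho$. The segment shrinks in probability to its first endpoint, so $\bar g\overset p\to g$.

**The influence values.** For a continuous pair, $g=(1,0,0)^T$ and $\hat\xi^l-g^TW^l=\sigma-\rho-\mathbb E_nY\,\mathbb E_nZ\overset p\to0$, where $\rho$ is $\sigma$ or $\hat\sigma$.

For a discretized pair, put $s=\bar\Phi(x)$ and $t=\bar\Phi(y)$. By definition $\hat\xi=d_1$, where $-\psi'_\theta d=\psi_\theta$. By the chain rule this system reads

$$C_\rho d_1+C_s\bar\Phi'(x)d_2+C_t\bar\Phi'(y)d_3=YZ-C,\qquad \bar\Phi'(x)d_2=Y-s,\qquad \bar\Phi'(y)d_3=Z-t .$$

It is triangular with nonzero diagonal, and substitution gives

$$\hat\xi=\frac{YZ-C-C_s(Y-s)-C_t(Z-t)}{C_\rho},$$

with $C$ and its derivatives evaluated at $(\rho,s,t)$. The same formula holds for a mixed pair, where $d_2$ is absent and $C_s=0$. For either choice of $\theta$, we have $(\rho,s,t)\overset p\to(\sigma,\mathbb EY,\mathbb EZ)$, and therefore $C\overset p\to\mathbb E[YZ]$. This gives the second formula in (2). ∎

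### A.2 Proof of Theorem 3.5

Since $\hat\Sigma\overset p\to\Sigma$, the matrix $\hat\Sigma_{-j,-j}$ is invertible w.h.p., and $\hat u\overset p\to u$.

**The identity.** The definition of $\beta_j$ says that $(\Sigma v)_{-j}=0$. Since $\hat u_j=0$, we get

$$\hat u^T\Sigma v=0,\qquad \hat u^T\hat\Sigma v=e_k^T\hat\Sigma_{-j,-j}^{-1}\big(\hat\Sigma_{-j,j}-\hat\Sigma_{-j,-j}\beta_j\big)=\hat\beta_{j,k}-\beta_{j,k}.$$

This proves (3). The relation $(\Sigma v)_{-j}=0$ also shows that $v$ is a nonzero multiple of column $j$ of $\Sigma^{-1}$. So $\beta_{j,k}=0$ exactly when the Gaussian log-density has no $x_jx_k$ term, which is $H_0$.

**The limit.** By (2) and (3),

$$\sqrt n(\hat\beta_{j,k}-\beta_{j,k})=\sum_{a\ne b}\hat u_av_b\,\bar g_{a,b}^T\,\sqrt n\,\mathbb E_n[W_{a,b}]=\sqrt n\,\mathbb E_n[L]+o_P(1).\tag{5}$$

The last step holds because the coefficients converge in probability, and each $\sqrt n\,\mathbb E_n[W_{a,b}]$ has a finite second moment that does not depend on $n$. The variable $L$ is a fixed, centered, square-integrable function of one observation. The central limit theorem gives the limit $N(0,V)$.

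**The variance estimate.** Define $\tilde v$ by $\tilde v_j=1$ and $\tilde v_{-j}=-\tilde\beta_j$, so that $\tilde v\overset p\to v$. Then

$$\mathbf a^T\operatorname{vec}(B^l)=-\hat u_{-j}^T\hat\Xi^l_{-j,j}+\hat u_{-j}^T\hat\Xi^l_{-j,-j}\tilde\beta_j=-\hat u^T\hat\Xi^l\tilde v .$$

By (2),

$$\hat V=\mathbb E_n\Big[\Big(\sum_{a\ne b}\hat u_a\tilde v_b\,(\hat g_{a,b}^TW_{a,b}+\hat e_{a,b})\Big)^2\Big].$$

Expanding the square gives finitely many sample moments of the $W_{a,b}$, of order at most two, each multiplied by a coefficient that converges in probability. The law of large numbers gives $\hat V\overset p\to\mathbb E[L^2]=V$.

**Positivity.** The coefficient of $\xi_{j,k}=\xi_{k,j}$ in $L$ is $u_kv_j+u_jv_k=u_k=e_k^T\Sigma_{-j,-j}^{-1}e_k>0$. Hence, with $(Y,Z)$ belonging to the pair $\{j,k\}$,

$$L=\kappa\,YZ+(\text{terms free of }X_j)+(\text{terms free of }X_k),\qquad \kappa=u_k/C_\rho>0 .$$

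Suppose $V=0$. Since $X$ has a positive density, $L$ vanishes Lebesgue-almost everywhere. Let $\mathbb E_0$ denote expectation when the coordinates of $X$ are independent standard normals. Under this law, any term free of $X_j$ or free of $X_k$ is orthogonal to $(Y-\mathbb EY)(Z-\mathbb EZ)$. Therefore

$$0=\mathbb E_0\big[L\,(Y-\mathbb EY)(Z-\mathbb EZ)\big]=\kappa\operatorname{Var}(Y)\operatorname{Var}(Z)>0,$$

a contradiction. So $V>0$, and Slutsky's lemma gives the studentized limit. ∎

### A.3 Proof of Theorem 3.6

The absence of ties was used only to ensure that w.h.p. the sample indicators equal fixed indicators $\mathbb 1\{X_a>h_a\}$ with finite $h_a$. The shifted split $\mathbb E_n[\tilde X_a]+n^{-1/4}$ lies w.h.p. strictly between $\mathbb E[\tilde X_a]$ and the next larger category. It therefore always has this property, which proves the last claim.

For the original split, let $\hat\beta_\eta$ and $\hat V_\eta$ be the statistic and variance estimate computed from the fixed indicators of pattern $\eta$. App. A.1–A.2 apply to each pattern and give

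$$\sqrt n\,\hat\beta_\eta=\sqrt n\,\mathbb E_n[L_\eta]+o_P(1),\qquad \hat V_\eta\overset p\to V_\eta>0 .$$

W.h.p., DCT uses the pattern in which $\eta_a=+$ exactly when $\mathbb E_n[D_a]\ge0$. By the multivariate central limit theorem,

$$\sqrt n\,\mathbb E_n\big[(D,(L_\eta)_\eta)\big]\overset d\to(G,(N_\eta)_\eta).$$

Selecting a pattern by signs is continuous wherever all $G_a\ne0$, and this event has probability one. The continuous mapping theorem gives the limit $(N_S,V_S)$.

With one tied variable, the symmetry $(G,N_\pm)\mapsto(-G,-N_\pm)$ gives, for $z>0$,

$$\mathbb P\big(|N_\pm|>zV_\pm^{1/2},\ \pm G>0\big)=\tfrac12\,\mathbb P\big(|N_\pm|>zV_\pm^{1/2}\big)=\bar\Phi(z).$$

Adding the two cases gives the nominal rejection probability $2\bar\Phi(z)$. ∎

### A.4 Proof of Theorem 3.4

Take $p=2$ and $(j,k)=(a,b)$. Then $\hat\beta_{j,k}=\hat\sigma_{a,b}$ and $L=\xi_{a,b}$. Since $\psi'_{\hat\theta}$ is the same for all observations, $\hat V=\mathbb E_n[\hat\xi_{a,b}^2]=\hat V_{a,b}$. Without ties, the result is Theorem 3.5.

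With ties, we use Theorem 3.6. By (4), $C(0,s,t)$ equals $st$ for a discretized pair and $t/2$ for a mixed pair. So $L_\eta$ is a multiple of $(Y-\mathbb EY)(Z-\mathbb EZ)$ in the first case, and of $(Y-\mathbb EY)Z$ in the second, where only $\tilde X_b$ can be tied. As $X_a$ and $X_b$ are independent, $L_\eta$ is uncorrelated with $D$ in both cases. Each $N_\eta$ is then independent of $S$, so $N_S/V_S^{1/2}\sim N(0,1)$. ∎

### A.5 Proof of Theorem 2.1

Here $D=\tilde X_3-2$, and the patterns $\pm$ correspond to $h_3=\pm1$. With $(j,k)=(1,2)$, we have $v=(1,0,-\rho)^T$ and $u=(0,1,-\rho)^T/(1-\rho^2)$. Hence

$$L_\pm=\frac{\xi_{1,2}-\rho\,\xi_{1,3}-\rho\,\xi_{2,3}}{1-\rho^2},\qquad \xi_{1,2}=X_1X_2-\rho^2 .$$

Let $q(x)=\mathbb P(X_1>0\mid X_3=x)=\Phi\big(\rho x/\sqrt{1-\rho^2}\big)$. For the two mixed pairs,

$$C(\rho,s,t)=\int_{\bar\Phi^{-1}(t)}^\infty q(x)\,d\Phi(x),$$

so $C_t=q(\pm1)$. By (4), $C_\rho=\phi(0,\pm1;\rho)=\phi(0,1;\rho)$. Thus, for $a=1,2$, the variable $\xi_{a,3}$ is the centered version of $(I_a-q(\pm1))I_3/\phi(0,1;\rho)$.

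We have $\mathbb E[\xi_{1,2}D]=0$ by the symmetry $X\mapsto-X$. Also, $I_3D=\mathbb 1\{X_3>1\}$ for both patterns. Therefore

$$\gamma_\pm:=\mathbb E[L_\pm D]=-\frac{2\rho}{(1-\rho^2)\,\phi(0,1;\rho)}\ \mathbb E\big[(q(X_3)-q(\pm1))\,\mathbb 1\{X_3>1\}\big].$$

Since $q$ is strictly increasing, $\gamma_-<\gamma_+<0$. Using $\mathbb E[N_\pm\mid G]=\gamma_\pm G/\operatorname{Var}(D)$, the limits given by Theorem 3.6 have means

$$\mathbb E[N_S]=\frac{\gamma_+-\gamma_-}{\sqrt{2\pi\operatorname{Var}(D)}},\qquad \mathbb E\Big[\frac{N_S}{V_S^{1/2}}\Big]=\frac{\gamma_+V_+^{-1/2}-\gamma_-V_-^{-1/2}}{\sqrt{2\pi\operatorname{Var}(D)}} .$$

The first mean is positive for every $\rho\in(0,1)$.

For the second, let $\rho\downarrow0$. The variables $\xi_{a,3}$ stay uniformly bounded and $\operatorname{Var}(\xi_{1,2})=1+\rho^4$, so $V_\pm\to1$. Moreover, $(q(x)-q(y))/\rho\to(x-y)/\sqrt{2\pi}$, and this quotient is at most $|x-y|$ in absolute value for $\rho\le1/2$. By dominated convergence,

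$$\frac{\gamma_-}{\gamma_+}\to\frac{\mathbb E[(X_3+1)\mathbb 1\{X_3>1\}]}{\mathbb E[(X_3-1)\mathbb 1\{X_3>1\}]}>1 .$$

So the second mean is positive for all small enough $\rho$. ∎

## Appendix B Related Work

The statistic, its variance estimate and the original statements of Theorems 3.4 and 3.5 are due to Sun et al. (2025a). For two binarized variables, their estimator is the tetrachoric correlation of Pearson (1900). Muthén (1978, 1984) and Jöreskog (1994) derived joint asymptotic covariances for such correlations and their ordinal and mixed extensions. Asymptotic normality of latent correlation estimates is therefore classical, although we do not invoke it.

Several devices in our proof are also known. Formula (4) is the bivariate case of the identity of Plackett (1954), and Sun et al. use its derivative to prove monotonicity. Consistency by a sign change and linearization along a segment are standard for estimating equations (see van der Vaart, 1998, Ch. 5). Identity (3) is one coordinate of the error decomposition of Sun et al., written in the bilinear form that Barber and Kolar (2018) use for rank correlations. This paper contributes the reduction of the whole theorem to (1) and (3), the proof that the variance of DCT is positive, and the analysis of ties.

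Other methods for discretized Gaussian data use different statistics. Fan et al. (2017) and Feng and Ning (2019) use rank-based estimators in high dimensions, and the latter also provide tests. Sun et al. (2025b) use all cells of each contingency table, and Dong et al. (2025) calibrate a rank test by permutation.

## Appendix C Limitations

As in the original theorem, the latent vector is Gaussian, and $p$, $\Sigma$ and the thresholds are fixed as $n$ grows. The convergence is not claimed to be uniform near a tie. With two or more tied variables, Theorem 3.6 gives the limit of the unmodified statistic, but we do not determine whether its two-sided test keeps the nominal level.
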